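# Activation Prompts Revisited: The Power of a Perceptron Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

An activation prompt (AP) adapts a frozen network by adding a trainable perturbation to the input of one layer. For a two-layer vision Transformer with $P$ tokens, Zhang et al. (2026) state that SGD reaches zero generalization error with $\Theta(P)$ samples for a first-layer prompt and $\Theta(P^2\log P)$ samples for a second-layer prompt. We give one elementary proof for both layers: the Transformer reduces to four ReLU neurons, to which the perceptron argument applies. The proof shows that $\Theta(P)$ samples suffice in either layer. With early stopping, at every MLP width, the test error is zero without noise and $e^{-\Omega(\sqrt P)}$ with noise. Above an explicit constant width the same holds for the last iterate, whose population hinge risk is also zero without noise. We show that the qualifications on noise and width cannot be dropped from the original statement.

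## 1 Introduction

Visual prompting adapts a pretrained model by perturbing its input. Zhang et al. (2026) extend it to intermediate layers and ask which layer should carry the prompt. Their Theorem 1 concerns a two-layer vision Transformer (ViT) trained with batch size $B\ge\Omega(1)$. It asserts zero generalization error from (i) $N_1=\Theta(P)$ samples for the first layer, and (ii) $N_2=\Theta(P^2\log P)$ samples for the second. Their argument treats the layers separately and follows the attention weights, case by case, as the prompt grows. This raises a question:

> **(Q)** *Can both bounds be proved at once, without following the evolution of attention?*

They can. The prompt only has to switch off the two background neurons. The discriminative token then decides the output, although its attention weight stays of order $1/P$.

The **closest work** is Zhang et al. (2026), whose argument is the only one we know for this theorem. The model and the idea that a prompt removes background patterns are theirs. We use none of their lemmas, and our proof differs in three ways. *First*, softmax is differentiated once and never reappears in the training analysis. *Second*, both layers give the same four-neuron problem. *Third*, convergence follows from expanding a squared distance, so the attention-concentration stage responsible for $P^2\log P$ disappears. Our **contributions** are:

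- We reduce the prompted ViT and its gradient to four ReLU neurons (Lemma 1).
- We prove both sample bounds and improve the second to $\Theta(P)$ (Theorem 1).
- We show that exactly zero risk is impossible under Gaussian noise, and is not reached in $O(P)$ steps by narrow networks (Proposition 1). The original statement therefore needs qualification.

## 2 Related Work

**Theory of prompts and ViTs.** The pattern-based data model follows Li et al. (2023), whose zero-risk theorem for a shallow ViT assumes bounded noise and a sufficiently wide MLP. Oymak et al. (2023) analyze prompt tuning in one attention layer. The attention Jacobian that we rederive below is standard (Kim et al., 2021; Castin et al., 2024).

**Perceptron arguments.** Measuring progress by the distance to a solution set goes back to Agmon (1954) and Motzkin and Schoenberg (1954). Counting updates goes back to Novikoff (1962), and Brutzkus et al. (2018) apply it to hinge-loss SGD on leaky ReLU networks. Our hitting-time estimate combines the drift method of Foster (1953) with runs of favorable samples, as in the pocket algorithm of Gallant (1990).

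## 3 Activation Prompt: Model and Reduction

We use the model of Zhang et al. (2026, Sec. 5 and Appx. C.3) and make its conventions explicit.

**Problem setup.** The prompt $\delta=(\delta_1,\dots,\delta_P)$ has one free vector per token and is added to the input of layer $h\in\{1,2\}$. For network output $f$ and label $y=\pm1$, the loss, population risk and test error are
$$\ell=\max\{0,1/P-yf\},\qquad L(\delta)=\mathbb E\,\ell,\qquad \mathrm{Err}(\delta)=\Pr(yf\le0).$$
SGD starts at $\delta=0$ and uses step size $\eta$ on $T$ fresh batches of size $B$, so $N=BT$. Only samples with positive loss contribute a gradient. We call these samples *active*, and call a step containing one an *update*. The value $\mathrm{ReLU}'(0)$ may be any fixed number in $[0,1]$.

**Data assumption.** The unit patterns $v_1,\dots,v_4\in\mathbb R^d$ are orthogonal, except that $v_3\cdot v_4=\zeta\in(-1,0)$. A sample has a *type* $(y,b)\in\{\pm1\}\times\{3,4\}$ and a position $j\in[P]$. As a subscript on patterns and coordinates, $y$ means $1$ if $y=+1$ and $2$ otherwise. We write $\bar y$ and $\bar b$ for the other index of each pair.

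Token $j$ is $x_j=v_y+\xi_j$, and every other token is $x_l=v_b+\xi_l$. Here $\xi_l\sim\mathcal N(0,\sigma^2I)$ and $\sigma=O(1/P)$. As in the original proof, each sample has one background pattern and the four types are equally likely. The original does not specify the law of $j$, which we take to be uniform. The type, position and noise vectors are independent.

**Pretrained model assumption.** Keys and values undergo the same permutation of positions, which cancels in the attention sum. An attention layer with scale $\beta$ therefore maps tokens $u_1,\dots,u_P$ to
$$A_k=\sum_l p_{kl}u_l,\qquad p_{kl}=\frac{e^{\beta^2u_l\cdot u_k}}{\sum_{l'}e^{\beta^2u_{l'}\cdot u_k}}.$$
The two layers have scales $\beta_1,\beta_2$. Each MLP has $m$ neurons in four equal blocks. In block $i$, the first-layer weights are $v_i$. The second-layer weights are the resulting representation of $v_i$, namely the indicator vector of block $i$. The output weights are $s_i/(mP)$, where $s=(1,-1,1,-1)$.

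Let $e_i$ be the normalized block indicators. Divide the second-layer tokens and prompts by $\sqrt{m/4}$, absorbing this factor into $\beta_2$. The network becomes
$$z_k=\sum_{i=1}^4\big(v_i\cdot A^{(1)}_k\big)_+e_i,\qquad F=\frac1P\sum_{k=1}^P\sum_{i=1}^4s_i\big(e_i\cdot A^{(2)}_k\big)_+,\qquad f=\frac m{16}F.$$
Here $A^{(1)}$ acts on the $x_l$ and $A^{(2)}$ acts on the $z_l$, with $\delta_l$ added in layer $h$. Reading the second-layer weights as unit coordinate vectors instead corresponds to $m=4$.

A sample is active when $yF<\theta:=16/(mP)$. With $\nabla_l=\partial/\partial\delta_l$, an SGD step is
$$\delta_l\leftarrow\delta_l+\frac\alpha B\sum_{\text{active}}y\,P\nabla_lF,\qquad \alpha=\begin{cases}\eta m/(16P),&h=1,\\ \eta/(4P),&h=2.\end{cases}\tag{1}$$
All asymptotics are for $P\to\infty$ with $m,d,\zeta,\beta_1,\beta_2,B,\eta$ fixed.

**Reduction to four neurons.** Let $\nu_i=v_i$ if $h=1$ and $\nu_i=e_i$ if $h=2$. Put
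$$\zeta_h=\nu_3\cdot\nu_4\le0,\qquad \delta^\circ=-\frac{\nu_3+\nu_4}{1+\zeta_h},\qquad \omega=P^{-6/5}.$$
A bar over a token-indexed quantity denotes its average over tokens. A prompt is *regular* if $\|\bar\delta\|\le\|\delta^\circ\|+1$ and its spread $\rho=\max_l\|\delta_l-\bar\delta\|$ is at most $P^{-2/3}$.

A sample is *typical* if $\max_l\|\xi_l\|\le P^{-3/4}$ and $\|\bar\xi\|\le P^{-5/4}$. By the Gaussian tail bound, this fails with probability $e^{-\Omega(\sqrt P)}$. It never fails if $\sigma=0$.

For a sample of type $(y,b)$, let $c=v_b+\bar\delta$ if $h=1$ and $c=v_b$ if $h=2$. Define
$$\lambda=\frac1Pe^{\beta_1^2(v_y-v_b)\cdot c},\qquad q_i=\nu_i\cdot\big(\bar\delta+\nu_b+\lambda(\nu_y-\nu_b)\big),\qquad G=\sum_l\nabla_lF.$$
By (1), each active sample adds $\alpha yG/B$ to $\bar\delta$.

**Lemma 1.** *Uniformly over regular prompts and typical samples:*

1. *$F=\sum_is_i(q_i)_++o(1/P)$.*
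2. *$G=\sum_is_ig_i\nu_i+E$, with gates $g_i\in[0,1]$ that equal $\mathbf 1[q_i>0]$ whenever $|q_i|>\omega$. The error satisfies $\|E\|=O(1/P)$, and $\nu_i\cdot E=o(1/P)$ if $\nu_i$ is orthogonal to both $\nu_y$ and $\nu_b$.*
3. *$\|P\nabla_lF-G\|=O(\rho+P^{-3/4}+\mathbf 1[l=j])$.*

## 4 Theoretical Analyses for Sample Complexity and Layer Effects

At $\bar\delta=\delta^\circ$, the signal $\lambda$ equals $\lambda_1=1/P$ for $h=1$ and $\lambda_2=e^{-\beta_1^2}/P$ for $h=2$. It exceeds the hinge threshold $\theta$ exactly when $m>m_h$, where
$$m_1=16,\qquad m_2=16e^{\beta_1^2}.$$
By *early stopping* we mean returning the first iterate with $yf\ge\min\{1,m/m_h\}/(4P)$ on each of the first $P$ training samples.

**Theorem 1.** *There is $\eta_0=\eta_0(m,\beta_1,\zeta)>0$ with the following property. Fix $h\in\{1,2\}$, $B\ge1$, $0<\eta\le\eta_0$ and $\epsilon>0$. There is a constant $C$ such that, for all large $P$ and any $N\ge CP$, the following hold with probability at least $1-\epsilon$.*

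*(a) At every width, SGD with early stopping returns a prompt with $\mathrm{Err}\le e^{-\Omega(\sqrt P)}$. If $\sigma=0$, then $\mathrm{Err}=0$.*

*(b) Suppose $m>m_h$, and return the last iterate. If $\sigma=0$, then $L=\mathrm{Err}=0$. If $\sigma>0$ and $N\le e^{P^{1/4}}$, then $L=o(1/(PN))$ and $\mathrm{Err}\le e^{-\Omega(\sqrt P)}$.*

*In particular, $N_1=\Theta(P)$ samples suffice for the first layer, and $N_2=\Theta(P^2\log P)$ samples suffice for the second.*

The proof, in Appx. A.2, has two stages. The mean prompt first travels along the segment from $0$ to $\delta^\circ$. Near $\delta^\circ$, the margin is $\lambda_h$ plus a positively homogeneous function of the displacement, and homogeneity gives the perceptron inequality. The same argument explains the qualifications in the theorem.

**Proposition 1.** *(a) If $\sigma>0$, every prompt has $L>0$ and $\mathrm{Err}>0$.*

*(b) If $m<m_h$ and $\eta\le\eta_0$, then for every constant $C$, with probability $1-o(1)$, each of the first $CP$ iterates has $L=\Omega(1/P)$. This holds even if $\sigma=0$.*

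A gap between sufficient sample sizes does not by itself show that one layer is better. Theorem 1 and Proposition 1 do give a separation. For $16<m<16e^{\beta_1^2}$ and $\sigma=0$, a first-layer prompt reaches zero risk in $O(P)$ steps, while a second-layer prompt does not.

**Limitations and discussions.** Read as "$L=0$ at every width and every admissible noise level", the original theorem is false in this setting, by Proposition 1. For $m\le m_h$ our positive result concerns the test error under early stopping. We do not decide whether zero hinge risk is reached at $m=m_h$, or by a narrower network after $\Theta(P^2\log P)$ steps. Like the original proof, ours does not treat samples that mix the two background patterns.

## 5 Conclusion

In this model, training an activation prompt in either layer is a four-neuron perceptron problem. One argument gives both sample bounds and improves the second to linear order. The choice of layer changes the margin reached in linear time by the factor $e^{\beta_1^2}$.

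## References

- S. Agmon (1954). The relaxation method for linear inequalities. *Canad. J. Math.* 6.
- A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz (2018). SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*. arXiv:1710.10174.
- V. Castin, P. Ablin, G. Peyré (2024). How smooth is attention? *ICML*. arXiv:2312.14820.
- F. G. Foster (1953). On the stochastic matrices associated with certain queuing processes. *Ann. Math. Statist.* 24.
- S. I. Gallant (1990). Perceptron-based learning algorithms. *IEEE Trans. Neural Networks* 1.
- H. Kim, G. Papamakarios, A. Mnih (2021). The Lipschitz constant of self-attention. *ICML*. arXiv:2006.04710.
- H. Li, M. Wang, S. Liu, P.-Y. Chen (2023). A theoretical understanding of shallow vision Transformers: Learning, generalization, and sample complexity. *ICLR*. arXiv:2302.06015.
- T. S. Motzkin, I. J. Schoenberg (1954). The relaxation method for linear inequalities. *Canad. J. Math.* 6.
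- A. B. J. Novikoff (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- S. Oymak, A. S. Rawat, M. Soltanolkotabi, C. Thrampoulidis (2023). On the role of attention in prompt-tuning. *ICML*. arXiv:2306.03435.
- Y. Zhang, H. Li, Y. Yao, A. Chen, S. Zhang, P.-Y. Chen, M. Wang, S. Liu (2026). Visual prompting reimagined: The power of activation prompts. *AISTATS*. arXiv:2604.06440.

# Appendix

## A Theoretical details

### A.1 Proof of Lemma 1

**One attention layer.** Let $u_1,\dots,u_P$ and $c$ be any bounded vectors. Put $r_l=\|u_l-c\|$ and $\Sigma_k=\sum_lp_{kl}(u_l-A_k)(u_l-A_k)^\top$. Subtracting $\beta^2c\cdot u_k$ from the logits gives
$$Pp_{kl}=e^{\beta^2(u_l-c)\cdot u_k}(1+O(\bar r))=1+O(r_l+\bar r).\tag{A1}$$
In particular, $A_k-c$ and $\Sigma_k$ are $O(\bar r)$. For fixed bounded vectors $\gamma_k$, the gradient of $\sum_k\gamma_k\cdot A_k$ in $u_l$ is
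$$\gamma'_l=\sum_kp_{kl}\gamma_k+\beta^2\sum_kp_{kl}\big(\gamma_k\cdot(u_l-A_k)\big)u_k+\beta^2\Sigma_l\gamma_l.$$
The middle term sums to zero over $l$. Hence
$$\gamma'_l=\bar\gamma+O(r_l+\bar r),\qquad \overline{\gamma'}=\bar\gamma+\frac{\beta^2}P\sum_k\Sigma_k\gamma_k.\tag{A2}$$

Now suppose $u_l=c+\phi_l+\mathbf 1[l=j]\Delta$, where $\phi_l=O(P^{-2/3})$ and $\bar\phi=O(P^{-5/4})$. Then (A1) gives $\sum_lp_{kl}\phi_l=\bar\phi+O(P^{-4/3})$, so
$$A_k=c+p_{kj}\Delta+O(P^{-5/4}),\qquad \Sigma_k=p_{kj}\Delta\Delta^\top+O(P^{-4/3}).\tag{A3}$$

**Part 1.** In layer 1, apply (A3) with $c$ as in Sec. 3 and $\Delta=v_y-v_b$. By (A1), $p_{jj}=O(1/P)$ and $p_{kj}=\lambda+O(P^{-5/3})$ for $k\ne j$. Thus $z_k$ equals
$$z^\circ=\sum_i\big(v_i\cdot(c+\lambda\Delta)\big)_+e_i$$
up to an error of $O(P^{-5/4})$ for $k\ne j$, and $O(1/P)$ for $k=j$.

In layer 2, (A3) therefore applies with zero in place of $\Delta$. The center is $z^\circ$ if $h=1$ and $z^\circ+\bar\delta$ if $h=2$. Its $e_i$-coordinate is $(q_i)_+$ in the first case. In the second case it is $q_i$, because $\zeta<0$ gives $z^\circ=\lambda e_y+(1-\lambda)e_b$. Part 1 follows.

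**Part 2.** Apply (A2) in layer 2 with $\gamma_k=\sum_is_i\,\mathrm{ReLU}'(e_i\cdot A_k^{(2)})e_i$. If $h=2$, then $G=\overline{\gamma'}=\bar\gamma+O(P^{-4/3})$, which is the claim.

If $h=1$, layer 2 has $\bar r=O(P^{-5/4})$, so the average of $\|\gamma'_k-\bar\gamma\|$ is $O(P^{-5/4})$. Apply (A2) and (A3) in layer 1 to the vectors $\sum_i\mathrm{ReLU}'(v_i\cdot A_k^{(1)})(e_i\cdot\gamma_k')v_i$. This gives
$$G=\sum_is_ig_i^{(1)}g_i^{(2)}v_i+O(1/P)\,\Delta+O(P^{-5/4}),$$
where the coefficient of $\Delta$ is a scalar, and $g_i^{(1)},g_i^{(2)}$ are the token averages of the ReLU derivatives in the two layers.

If $q_i>\omega$, then $g_i^{(2)}=1$. If $|q_i|>\omega$, the first-layer derivative equals $\mathbf 1[q_i>0]$ at every $k\ne j$, and also at $k=j$ when $v_i\perp\Delta$. Absorb the possible $O(1/P)$ discrepancy from $k=j$ into $E$. Both this discrepancy and $\Delta$ are orthogonal to $v_{\bar y}$, which is the only pattern orthogonal to $v_y$ and $v_b$. This proves part 2.

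**Part 3.** In layer $h$ we have $r_l=O(\rho+P^{-3/4}+\mathbf 1[l=j])$, $\gamma'_l=P\nabla_lF$ and $\overline{\gamma'}=G$. Use the first estimate in (A2). ∎

### A.2 Proof of Theorem 1

We record two invariants and state two lemmas. We then deduce the theorem, and finally prove the lemmas.

Let $\lambda_{\min}=\Theta(1/P)$ be the least value of $\lambda$ over types and regular prompts. Choose $\eta_0$ so that
$$\alpha\le\lambda_{\min}/8,\qquad\text{and also}\quad\alpha\le(\lambda_h-\theta)/4\quad\text{if }m>m_h.$$
Put $t^\circ=4/((1+\zeta_h)\alpha)$, so that $P\le t^\circ=O(P)$. Fix any integer horizon $T_0=O(P)$ with $T_0\ge2t^\circ$.

With probability $1-o(1)$, the first $T_0$ batches are typical and no position occurs as $j$ in them more than $\log P$ times. Indeed, a given position occurs at least $k$ times with probability at most $(BT_0/P)^k/k!$. Condition on such positions and noise. The types remain independent and uniform.

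**Two invariants.** If the iterates before time $t\le T_0$ are regular, then at time $t$
$$\rho=O(P^{-3/4}),\qquad \nu_1\cdot\bar\delta\ge-2\alpha,\qquad \nu_2\cdot\bar\delta\ge-2\alpha.\tag{A4}$$

For the spread, Lemma 1(3) gives
$$\rho_t\le O(\alpha)\sum_{t'<t}(\rho_{t'}+P^{-3/4})+O(\alpha\log P).$$
Iterating yields $\rho_t\le O(P^{-3/4})(1+O(\alpha))^t=O(P^{-3/4})$.

For $a=\nu_1\cdot\bar\delta$, argue by induction using Lemma 1(2). A positive sample has $q_1=a+\lambda\ge6\alpha>\omega$, so it cannot decrease $a$. An active negative sample changes $a$ by $(\alpha/B)(-g_1+o(1/P))$, and $g_1=0$ if $a<-\omega$. Thus a step starting at $a\ge-\omega$ ends above $-\alpha-o(\alpha)$, and any other step loses only $o(\alpha/P)$. Over $O(P)$ updates, $a$ stays above $-\alpha-o(\alpha)$. The case of $\nu_2$ is symmetric.

At a regular prompt, (A4) implies that the label's own gate is open: $g_y=1$. The estimates below keep $\bar\delta$ within $o(1)$ of the segment $[0,\delta^\circ]$, using only the regularity of earlier iterates. Together with (A4), they establish regularity by induction on $t$.

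**The two lemmas.** Put $w=\bar\delta-(1-\lambda_h)\delta^\circ$ and $w_i=\nu_i\cdot w$. Define
$$D_{y,b}=(w_{\bar y})_+-w_y-ys_b(w_b)_+,\qquad D^*=\max_{y,b}D_{y,b},$$
and the closed convex cone
$$K=\{w:\ w_1=w_2\ge0,\ w_3\le0,\ w_4\le0\}.$$

**Lemma 2.** *There is a deterministic $T_1\le t^\circ$ such that, with probability at least $1-\epsilon/4$, we have $\|w\|=O(P^{-1/2})$ at time $T_1$. On this event, typical samples of types $(+,4)$ and $(-,3)$ are misclassified at all times up to $T_1$.*

**Lemma 3.** *Consider a regular prompt satisfying (A4) and $\|w\|\le P^{-1/4}$. Then $D^*\ge0$ and $\mathrm{dist}(w,K)=O(D^*)$. Every typical sample has*
$$yF=\lambda_h-D_{y,b}+o(1/P).\tag{A5}$$
*For both $\Phi(w)=\|w\|^2$ and $\Phi(w)=\mathrm{dist}(w,K)^2$, a step $w\to w^+$ on a typical batch satisfies*
$$\Phi(w^+)\le\Phi(w)-\frac{2\alpha}B\sum_{\rm active}(D_{y,b}-2\alpha).\tag{A6}$$

**Reaching a good prompt.** By (A5), active samples have $D_{y,b}\ge\lambda_h-\theta-o(1/P)$. So either potential rises by at most $O(P^{-2})$ per step. Hence $\|w\|=O(P^{-1/2})$ throughout $[T_1,T_0]$, and Lemma 3 applies there.

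Let $\mu=\min\{\theta,\lambda_h\}/2$ and $X=P^2\,\mathrm{dist}(w,K)^2$. Call a prompt *good* if $D^*\le\lambda_h-\mu$. Let $\tau$ be the first good time from $T_1$ on, capped at $T_0$.

Before $\tau$, a type attaining $D^*$ is active by (A5), and $D^*\ge\lambda_h/2\ge4\alpha$. With probability $4^{-B}$ the whole batch has this type. By Lemma 3, such a *favorable* step lowers $X$ by at least $P^2\alpha D^*\ge c_0(1+\sqrt X)$, for a constant $c_0>0$. Every other step raises $X$ by at most a constant.

Consequently, for any constant $Q$ there is a constant $X_*$ such that, before $\tau$, the expected decrease of $X$ is at least $Q$ whenever $X>X_*$. From $X\le X_*$, a run of $k=\lfloor X_*/c_0\rfloor+1$ favorable steps must reach $\tau$, since $X\ge0$. The expected number of times before $\tau$ with $X\le X_*$ is therefore at most $k4^{Bk}$. Summing the expected decreases gives
$$Q\,\mathbb E(\tau-T_1)\le X_{T_1}+O_Q(1).$$
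Now $X_{T_1}=O(P)$ and $T_0-T_1\ge P$. For a large enough constant $Q$, Markov's inequality gives $\tau<T_0$ with probability at least $1-\epsilon/4$.

**Part (a).** The stopping condition is $yF\ge\mu/2$ on the first $P$ samples. By (A5), it is met no later than $\tau$. These samples contain all four types with probability $1-o(1)$. By Lemma 1(1), typical samples of the same type have margins within $o(1/P)$ of one another. The returned prompt therefore classifies every typical sample correctly, which proves (a).

**Part (b).** Let $m>m_h$. Condition also on all later samples being typical, which has probability $1-o(1)$. Every active sample now has
$$D_{y,b}-2\alpha\ge(\lambda_h-\theta)/2-o(1/P)=\Omega(1/P).$$
By (A6), each update lowers $\|w\|$ and lowers $X$ by at least a positive constant. Since $X_\tau=O(1)$, at most $M=O(1)$ updates ever follow $\tau$. This count remains valid beyond $T_0$. Indeed, $M$ updates add only $O(1/P)$ to $\rho$, and the other bounds in (A4) need only that there are $O(P)$ updates in total.

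From time $T_0$ on, the prompt is a time-homogeneous Markov chain. Given the successive prompts produced by its updates, the waiting times $W_1,W_2,\dots$ are independent geometric variables, possibly infinite. A geometric variable has a nonincreasing mass function, so $n\Pr(W=n)\le1$ for all $n$. Conditioning on all waiting times but one gives
$$n\Pr(W_1+\dots+W_i=n)=\sum_{l\le i}\mathbb E\big[W_l\,;\,W_1+\dots+W_i=n\big]\le i.$$
Summing over $i\le M$, step $T_0+n$ is an update with probability at most $M^2/n$.

Let $\pi$ be the probability that a fresh typical sample is active at the last iterate. One more typical batch would cause an update with probability at least $\pi$, so $\mathbb E\pi\le M^2/(T-T_0)$. With probability at least $1-\epsilon/4$,
$$\pi\le\frac{4M^2}{\epsilon(T-T_0)}.$$
For large $C$, this is $O(1/N)$ and smaller than $1/(4P)$.

If $\sigma=0$, there are exactly $4P$ equally likely samples. Hence $\pi=0$ and $L=\mathrm{Err}=0$.

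If $\sigma>0$, then $\pi<1/4$ implies that each type contains a typical sample with $yF\ge\theta$. By Lemma 1(1), every typical sample is correctly classified and has loss $o(1/P)$. Attention outputs are convex combinations of tokens, so $\ell=O(1+\max_l\|\xi_l\|)$ for all samples. By Cauchy–Schwarz, atypical samples contribute $e^{-\Omega(\sqrt P)}$ to the risk. Thus
$$L\le\pi\cdot o(1/P)+e^{-\Omega(\sqrt P)}=o(1/(PN)).$$
The failure probabilities total $3\epsilon/4+o(1)$. ∎

#### A.2.1 Proof of Lemma 2

Let $U_t$ and $V_t$ count the samples of types $(+,4)$ and $(-,3)$ in the first $t$ batches, and put $S_t=U_t-V_t$. With probability at least $1-\epsilon/4$, both of the following hold:

- Both counts equal $Bt/4+O(\sqrt P)$ for all $t\le t^\circ$. This follows from Kolmogorov's maximal inequality.
- $S_t$ takes both signs within $\sqrt P$ steps. This has probability $1-o(1)$, because $S_t$ is a nondegenerate symmetric random walk whose law does not depend on $P$.

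On this event we prove by induction that, for a large constant $C_1$,
$$\|\bar\delta^{(t)}-(t/t^\circ)\delta^\circ\|\le C_1P^{-1/2}\qquad\text{for }t\le T_1:=\lfloor t^\circ(1-5C_1P^{-1/2})\rfloor.\tag{A7}$$

While (A7) holds, $q_b>\omega$, and Lemma 1(1) gives
$$|F-s_b(1-t/t^\circ)|\le4C_1P^{-1/2}+O(1/P).$$
So $F$ has sign $s_b$ and $|F|>\theta$. The active samples are exactly those of types $(+,4)$ and $(-,3)$, and they are misclassified. Each has
$$yG=-\nu_b+(\nu_y-g_{\bar y}\nu_{\bar y})+g_{\bar b}\nu_{\bar b}+O(1/P).$$
We sum these four terms, with weight $\alpha/B$, over the active samples so far.

*First term.* Its sum is $-(\alpha/B)(U_t\nu_4+V_t\nu_3)=(t/t^\circ)\delta^\circ+O(P^{-1/2})$.

*Second term.* Up to $O(1/P)$, its sum is the component of $\bar\delta$ in $\mathrm{span}(\nu_1,\nu_2)$. While $\nu_1\cdot\bar\delta>\omega$, gate 1 is open for both labels. This coordinate then follows the increments of $(\alpha/B)S_t$, with error $O(\alpha/P)$ per step. Starting from the last time it was at most $\omega$, we see that it never exceeds $O(P^{-1/2})$. It is at least $-2\alpha$ by (A4). The same holds for $\nu_2$.

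*Third term.* If $h=1$, then $q_{\bar b}\le\zeta+o(1)<-\omega$, so the term vanishes. If $h=2$, then $\nu_3\cdot\bar\delta\le(\alpha/B)S_t+o(1/P)$ during the first $\sqrt P$ steps. Once $S_t\le-1$, this coordinate is at most $-\alpha/B+o(1/P)$, which closes gate 3 on type $(+,4)$. By Lemma 1(2), it then gains at most $o(\alpha/P)$ per step, so the gate stays closed. Likewise, gate 4 closes on type $(-,3)$ once $S_t\ge1$. The term thus contributes only during the first $\sqrt P$ steps, for a total of $O(P^{-1/2})$.

*Fourth term.* Its sum is $O(1/P)$.

None of these implied constants depends on $C_1$. Choosing $C_1$ large closes the induction, and (A7) at $T_1$ gives $\|w\|=O(P^{-1/2})$. ∎

#### A.2.2 Proof of Lemma 3

By definition,
$$D_{+,4}+D_{-,3}=(-w_1)_++(-w_2)_++(w_3)_++(w_4)_+,\qquad \max\{D_{+,4},D_{-,3}\}\ge|w_1-w_2|.$$
So $D^*\ge0$, and each constraint defining $K$ is violated by at most $2D^*$. As the $\nu_i$ are linearly independent, $\mathrm{dist}(w,K)=O(D^*)$.

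Since $\|w\|\le P^{-1/4}$, we have $\lambda=\lambda_h+O(P^{-5/4})$. Hence
$$(q_y,q_{\bar y},q_b)=(w_y+\lambda_h,\ w_{\bar y},\ w_b)+O(P^{-5/4}),\qquad q_{\bar b}<-1/2.$$
Also $q_y>\omega$ by (A4). Lemma 1 now gives (A5) and
$$yG=\nu_y-g_{\bar y}\nu_{\bar y}+ys_bg_b\nu_b+O(1/P).$$
For $i\in\{\bar y,b\}$ the gates satisfy $g_iw_i=(w_i)_++O(\omega)$. Therefore
$$yG\cdot w=-D_{y,b}+o(1/P),\qquad\|G\|^2\le3+o(1).$$

Let $w^*$ be either $0$ or the projection of $w$ onto $K$. In both cases $\|w^*\|\le\|w\|$ and $\min\{w_b,0\}\le w_b^*\le0$. To check the lower bound for the projection, suppose $w_b^*<0$. Since $\zeta_h\le0$, a small move from $w^*$ along $\nu_b$ stays in $K$, which forces $(w-w^*)\cdot\nu_b\le0$.

The gate $g_b$ vanishes if $w_b<-2\omega$, so $g_bw_b^*=O(\omega)$. Hence
$$yG\cdot w^*=(1-g_{\bar y})w_1^*+o(1/P)\ge-o(1/P).$$
Expanding the square in $w^+=w+(\alpha/B)\sum_{\rm active}yG$ gives
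$$\|w^+-w^*\|^2\le\|w-w^*\|^2-\frac\alpha B\sum_{\rm active}\big(2D_{y,b}-3\alpha-o(1/P)\big).$$
Since $\alpha=\Theta(1/P)$, the two choices of $w^*$ give the two cases of (A6). ∎

### A.3 Proof of Proposition 1

(a) If $\sigma>0$, the input has an everywhere positive density under each label. At any input, at least one label has $yf\le0$. Thus $\mathrm{Err}>0$ and $L\ge\mathrm{Err}/P>0$.

(b) Take $T_0\ge CP$ in Appx. A.2 and work on the event of Lemma 2. Up to $T_1$, the typical samples of two types are misclassified, so $L\ge(1/2-o(1))/P$. On $[T_1,T_0]$ we showed that Lemma 3 applies. Since $D^*\ge0$, the typical samples of some type have $yF\le\lambda_h+o(1/P)$. Therefore
$$L\ge\frac{1-m/m_h-o(1)}{4P}.$$
The failure probability $\epsilon$ was arbitrary, which proves the claim. ∎
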